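# OPTIMAL THRESHOLDS FOR KERNEL SMOOTHING OF QUALITATIVE DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A function on the $d$-dimensional cube, Hölder smooth of order $\beta>1$, is observed through $n$ yes/no comparisons with thresholds chosen before any answer is seen. For sites on a regular grid we find the minimax $L_2$ error on an interior cube, over all thresholds and all estimators linear in the answers. Its exact order is
$$\max\{n^{-\beta/(\beta+d)},\ n^{-(d+1)\beta/(d(2\beta+d))}\}.$$
It is attained by the ordinary kernel smoother, with a band-limited kernel and one fixed array of thresholds. For $\beta\le d/(d-1)$ nonlinear estimators cannot improve this order. Uniform random sites give the same minimax rate for linear estimators, up to a logarithmic factor. Evenly dispersed designs, an idealization of blue noise dithering, lose a power of $n$ with every linear estimator.

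*Keywords:* qualitative observations, kernel smoother, minimax rate, dither, halftoning.

## 1. Introduction

Rafajłowicz [15] proposed to recover a function $G$ from the answers $Z_i=\mathbf 1\{G(X_i)\ge W_i\}$ by the kernel smoother
$$\hat G(x)=\frac1n\sum_{i=1}^n Z_iK_h(x-X_i),\qquad K_h=h^{-d}K(\cdot/h).\tag{1}$$
For independent uniform thresholds $W_i$ and a twice differentiable function of one variable, he gave the rate $n^{-2/5}$, up to an iterated logarithm.

The estimator (1) never reads the thresholds. Yet they are the part of the experiment that remains under control even when the sites $X_i$ are imposed. We ask how they should be chosen, and how accurate a linear smoother can then be.

**Assumptions.** Let $D=[0,1]^d$ and $D_0=[1/4,3/4]^d$. Fix $\beta>1$ and $L>0$, and put $\ell=\lceil\beta\rceil-1$.

G1) $G$ belongs to the class $\Sigma$ of functions $\mathbb R^d\to[0,1]$ whose partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, those of order $\ell$ being Hölder continuous with exponent $\beta-\ell$ and constant $L$.

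G2) A *design* consists of $n$ pairs $(X_i,W_i)\in D\times[0,1]$. It may be random, with a law not depending on $G$. Thresholds may depend on all the sites, but not on the answers.

G3) A *linear estimator* has the form $a_0(x)+\sum_i a_i(x)Z_i$, with arbitrary real weights that may depend on the whole design. The risk of any estimator is
$$\mathcal R(\hat G)=\sup_{G\in\Sigma}\big(E\|\hat G-G\|^2_{L_2(D_0)}\big)^{1/2}.$$

G4) The Fourier transform of $K$ is real, even, infinitely differentiable, supported in $[-1,1]^d$, and equal to one near the origin.

Constants $c,C>0$ depend only on $d,\beta,L,K$ and on the parameter $\gamma$ introduced below. Throughout, $n$ is sufficiently large.

**Motivations.** In destructive testing the specimens are given and the loads are chosen. For sites on a grid, (1) also describes a dithered one-bit converter followed by a low-pass filter. For $d=2$ it describes ordered dithering of an image: $(W_i)$ is the mask, $(Z_i)$ the printed picture, and $K_h$ the blur of the viewer.

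A widely used principle for masks, going back to Bayer [2] and Ulichney [16], is to keep sites with similar thresholds far apart. We call a design *$\gamma$-dispersed*, $0<\gamma\le1$, if its points $(X_i,W_i)$ are at mutual distances at least $\gamma n^{-1/(d+1)}$. This is the largest possible order of separation.

**Results.** Put
$$r_n=\max\Big\{n^{-\frac{\beta}{\beta+d}},\ n^{-\frac{(d+1)\beta}{d(2\beta+d)}}\Big\}.\tag{2}$$
The first term is the maximum exactly when $\beta\le d/(d-1)$, where $d/(d-1)=\infty$ for $d=1$. Under G1)–G4) we prove the following.

- On a regular grid, the least risk over all thresholds and linear estimators has order $r_n$, and (1) attains it (Theorems 1 and 3).
- For uniform random sites, the same holds up to a logarithmic factor, with a modified linear smoother (Theorems 2 and 3).
- For dispersed designs, every linear estimator has risk at least $cn^{-(d+2)\beta/((d+1)(2\beta+d))}$. This exceeds $r_n$ by a power of $n$ for every $d$ and every $\beta>1$ (Theorem 3).

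The optimal array reverses the dispersion principle: along one axis, neighbouring sites receive almost equal thresholds.

**Earlier work.** Linear recovery with random thresholds was also studied by Masry [12] and by Wang and Ishwar [17]. With uniform random pairs, the problem is that of estimating a boundary fragment. There nonlinear estimators reach the exponent $\beta/(\beta+d)$, up to a logarithm, and the lower bound with this exponent is due to Korostelev and Tsybakov [10].

For $d=1$ our array is the sawtooth of pulse-width modulation [4]. Deterministic dither for band-limited signals of one variable, decoded from level crossings, was analysed in [5]. Sigma-delta modulation and error diffusion [6], [11] use feedback and fall outside G2).

Arrays that are linear modulo one are familiar in halftoning, and exponential sums are a standard tool for quantization errors [7]. Our lower bound for linear estimators is in the tradition of half-space discrepancy [1], [3] and of inequalities for separated frequencies [8], [13]. The exponent for dispersed designs is the one suggested by that theory. I know of no earlier work giving the second term of (2), the transition at $d/(d-1)$, or optimality among all threshold arrays for $d\ge2$.

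## 2. The threshold array and its justification

Let $n=N^d$ and $x_j=j/N$ for $j\in\mathbb Z^d$. The grid consists of the $x_j$ with $j\in\{1,\dots,N\}^d$. Put
$$h=r_n^{1/\beta},\qquad m=nh^d .$$
Then $n^{-1/(\beta+d)}\le h\le n^{-1/(2\beta+d)}$, so $Nh\to\infty$. We write $\mathbf e(u)=\exp(2\pi iu)$, and $\|u\|$ for the distance from $u$ to $\mathbb Z$.

**Construction.** Let $A$ be a large constant, fixed in Lemma 2. Define
$$H=\lfloor Nh/A\rfloor,\qquad R=\big\lfloor\tfrac12\min(H^d,N/A)\big\rfloor\asymp\min(m,N),$$
$$V_j=\frac{j_1}{H}+\frac{j_2}{H^2}+\dots+\frac{j_{d-1}}{H^{d-1}}+\frac{j_d}{2R}.\tag{3}$$
Thus $V_j=\omega\cdot x_j$ with $\omega=N\,(H^{-1},\dots,H^{-(d-1)},(2R)^{-1})$.

Let $J$ be a Jackson kernel: an even, nonnegative trigonometric polynomial of period one and degree at most $R$, with
$$\int_{-1/2}^{1/2}J=1,\qquad \int_{-1/2}^{1/2}|u|J(u)\,du\le C/R.$$
Let $\eta_j$ be independent with density $J$ on $[-1/2,1/2]$. The *plain array* is $W_j\equiv V_j$ and the *perturbed array* is $W_j\equiv V_j+\eta_j$, modulo one, with $W_j\in(0,1]$.

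**Background of the construction.** The error $Z_j-G(x_j)$ is a sum of harmonics. The $k$th has amplitude of order $1/k$ and local frequency $k\nabla G-k\omega$. The smoother removes it if this frequency stays well outside the pass band, modulo $N\mathbb Z^d$. The array (3) arranges this for the first $R$ harmonics, whatever the gradient. The perturbation turns the remaining harmonics into independent noise.

**Lemma 1.** *For integers $1\le|k|\le R$ and $\nu\in\mathbb Z^d$,*
$$|k\omega-N\nu|_\infty\ge A\max(|k|,1/h).$$

*Proof.* Since $|k|/(2R)\le1/2$, the last coordinate has modulus at least $N|k|/(2R)\ge A|k|$. If $H^{d-1}$ divides $k$, this modulus is also at least $N/H\ge A/h$, because $2R\le H^d$. Otherwise $k=H^{i-1}k'$ with $1\le i<d$ and $H\nmid k'$. Then the $i$th coordinate has modulus at least $N/H$. ∎

For $G\in\Sigma$ put $P=K_h*G$. By G4) and Taylor's formula, $\|G-P\|_\infty\le Ch^\beta$. Write $G_j=G(x_j)$ and $P_j=P(x_j)$.

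**Lemma 2.** *The constant $A$ can be chosen so that the following holds. Let $F$ have a smooth Fourier transform supported in $[-1,1]^d$, and let $T$ be a trigonometric polynomial of degree at most $R$. Uniformly in $G\in\Sigma$ and $x\in\mathbb R^d$,*
$$\Big|\frac1n\sum_{j\in\mathbb Z^d}F_h(x-x_j)\,T(P_j-V_j)-\int F\int_0^1T\Big|\le C_Fn^{-2}\int_0^1|T|.\tag{4}$$

*Proof.* Let $h_l=2^lh$ for $0\le l\le l_0$, where $1/2<h_{l_0}\le1$. Then $P$ is the sum of $K_{h_{l_0}}*G$ and the functions $(K_{h_l}-K_{h_{l+1}})*G$, $l<l_0$. The piece with index $l$ is bounded by $Ch_l^\beta$ and has spectrum in $[-1/h_l,1/h_l]^d$. By Bernstein's inequalities for functions of exponential type, its gradient at $t+iy$ is at most
$$Ch_l^{\beta-1}\exp(2\pi|y|_1/h_l).$$

Put $\alpha=(\beta-1)/(4\pi)$ and $y_0=\alpha h(1+\log(1/h))$. The function $u(1+\log(1/u))$ increases on $(0,1]$. Hence for $|y|_1\le y_0$ the exponential factor is at most $Ch_l^{-(\beta-1)/2}$. Summing over $l$ gives
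$$|\operatorname{Im}P(t+iy)|\le C_1|y|_1\qquad(|y|_1\le y_0),$$
with $C_1$ independent of $A$.

Let $1\le|k|\le R$. By Poisson summation,
$$\frac1n\sum_jF_h(x-x_j)\,\mathbf e\big(k(P_j-V_j)\big)=\sum_{\xi\in k\omega+N\mathbb Z^d}\int F_h(x-t)\,\mathbf e\big(kP(t)-\xi\cdot t\big)\,dt .$$
In each integral, shift the coordinate in which $|\xi_i|$ is largest by $-iy_0\operatorname{sign}\xi_i$. On the shifted contour, the integral of $|F_h|$ is at most
$$C_F(1+y_0/h)^{d+1}\exp(2\pi y_0/h)\le C_F'\exp(4\pi y_0/h).$$
The integral is therefore bounded by
$$C_F'\exp\{y_0(2\pi C_1|k|+4\pi/h-2\pi|\xi|_\infty)\}\le C_F'\exp(-\pi y_0|\xi|_\infty),$$
by Lemma 1, provided $A\ge2C_1+4$.

The points $\xi$ are $N$-separated, $Ny_0\ge\alpha$, and $|\xi|_\infty\ge A/h$. So the sum over $\xi$ is $O(h^{\pi\alpha A/2})$. This is $O(n^{-3})$ once also $\pi\alpha A\ge6(2\beta+d)$.

For $k=0$ the sum over $j$ equals $\int F$ exactly, since $Nh>1$. Expanding $T$ in its at most $2R+1$ harmonics proves (4). ∎

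Choose $F\ge0$ with $F\ge1$ on $[-1,1]^d$. Then (4) shows that for $T\ge0$ and any cube $Q$ of side $h$,
$$\sum_{x_j\in Q}T(P_j-V_j)\le Cm\int_0^1T .\tag{5}$$

**Mean and variance of the answers.** For real $g$ define
$$Z_j(g)=\lfloor g-V_j-\eta_j\rfloor-\lfloor-V_j-\eta_j\rfloor,\qquad p_j(g)=EZ_j(g).$$
Let $Z_j^0(g)$ be the same expression with $\eta_j=0$. These functions are nondecreasing in $g$. For $g\in[0,1]$, $Z_j(g)$ and $Z_j^0(g)$ are the answers given by the perturbed and the plain array, respectively.

Let $\Psi$ be the periodic convolution of $J$ with the sawtooth $u-\lfloor u\rfloor-1/2$. It has degree at most $R$ and mean zero, and $|\Psi|\le1/2$. We have
$$p_j(g)=g-\Psi(g-V_j)+\Psi(-V_j),\qquad p_j'(g)=J(g-V_j).\tag{6}$$

**Lemma 3.** *For $G\in\Sigma$, $\delta\ge0$, any cube $Q$ of side $h$ and any $x\in[1/5,4/5]^d$,*
$$\sum_{x_j\in Q}\big[p_j(G_j+\delta)-p_j(G_j-\delta)\big]\le Cm(\delta+h^\beta),\tag{7}$$
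$$\sum_{x_j\in Q}E|Z_j(G_j)-Z_j^0(G_j)|\le Cm(h^\beta+1/R),\tag{8}$$
$$\Big|\frac1n\sum_{j\in\{1,\dots,N\}^d}K_h(x-x_j)\,p_j(G_j)-G(x)\Big|\le Ch^\beta.\tag{9}$$

*Proof.* By (6), the left side of (7) is at most the integral of $\sum_{x_j\in Q}J(P_j+u-V_j)$ over $|u|\le\delta+Ch^\beta$. Now apply (5).

If $\|G_j-V_j\|\le\delta$, then Markov's inequality gives $p_j(G_j+\delta')-p_j(G_j-\delta')\ge1/2$ for $\delta'=\delta+2E|\eta_j|$. Hence, by (7),
$$\#\{x_j\in Q:\|G_j-V_j\|\le\delta\}\le Cm(\delta+h^\beta+1/R).$$
Moreover,
$$|Z_j(G_j)-Z_j^0(G_j)|\le\mathbf 1\{\|G_j-V_j\|\le|\eta_j|\}+\mathbf 1\{\|V_j\|\le|\eta_j|\}.$$
Integrate the counting bound, for $G$ and for the zero function, against the common law of the $|\eta_j|$. This gives (8).

For (9), note that for a partition of $\mathbb R^d$ into cubes of side $h$,
$$\sum_Q\sup_{t\in Q}|K((x-t)/h)|\le C.\tag{10}$$
Extending the sum in (9) to $\mathbb Z^d$ costs $O(h^\beta)$, by the rapid decay of $K$. Replacing $G_j$ by $P_j$ costs $O(h^\beta)$, by (7) and (10). The two terms with $\Psi$ in (6) then contribute $O(n^{-2})$, by Lemma 2 for $G$ and for zero.

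What remains is $n^{-1}\sum_jK_h(x-x_j)P_j$. It equals $K_h*P(x)$ by Poisson summation, since $Nh>2$, and $K_h*P=G+O(h^\beta)$. ∎

The two answers compared in (8) take values in $\{0,1\}$, and one is nonrandom. So (8) also bounds $\sum_{x_j\in Q}\operatorname{Var}Z_j(G_j)$.

## 3. The convergence rate

**One array for all functions.** We use two published results.

The first is Bernstein's inequality in a Hilbert space [14]. If $\zeta_j$ are independent and centred, $\|\zeta_j\|\le a$ and $\sum E\|\zeta_j\|^2\le b$, then
$$\Pr\Big(\Big\|\sum\zeta_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2b+2at/3}\Big).$$
The second is that $\Sigma$ contains a $\delta$-net for the uniform norm on $D$ with at most $\exp(C\delta^{-d/\beta})$ elements, for $0<\delta\le1$ [9].

**Theorem 1.** *Let the sites form the grid with $n=N^d$ points, and let $\hat G$ be (1) with $h=r_n^{1/\beta}$.*

a) *If $\beta\le d/(d-1)$, the plain array gives*
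$$\sup_{G\in\Sigma}\ \sup_{x\in D_0}|\hat G(x)-G(x)|\le Cr_n .$$

b) *If $\beta>d/(d-1)$, then with probability at least $1-1/n$ the perturbed array gives*
$$\sup_{G\in\Sigma}\|\hat G-G\|_{L_2(D_0)}\le Cr_n,\qquad \sup_{G\in\Sigma}\ \sup_{x\in D_0}|\hat G(x)-G(x)|\le Cr_n\sqrt{\log n}.$$

*In both cases, therefore, some nonrandom array gives $\mathcal R(\hat G)\le Cr_n$.*

*Proof.* a) Here $m=h^{-\beta}\le N$, so $1/R\le Ch^\beta$. Since $|Z_j^0-p_j|\le E|Z_j^0-Z_j|$, the claim follows from (8), (9) and (10).

b) Put $v=m/N$. In this case $v$ is a positive power of $n$, $R\asymp N$, and $mh^\beta=\sqrt v$.

Cover $D$ by $O(h^{-d})$ disjoint half-open cubes $Q$ of side $h$, with corners $t_Q$. For an array $u=(u_j)$ on the grid, define the Hilbert seminorm
$$\|u\|_Q=\sup\Big\{\sum_{x_j\in Q}u_j\,f\big((x_j-t_Q)/h\big):\ \|f\|_{W_2^d([0,1]^d)}\le1\Big\}.$$
Sobolev embedding gives $\|u\|_Q\le C\sum_{x_j\in Q}|u_j|$. The decay of $K$ and its derivatives gives
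$$\Big|\frac1n\sum_ju_jK_h(x-x_j)\Big|\le\frac Cm\sum_Q\Big(1+\frac{|x-t_Q|}h\Big)^{-d-1}\|u\|_Q.\tag{11}$$
We apply this to $u_j(G)=Z_j(G_j)-p_j(G_j)$.

Let $\delta=C_2h^\beta$. For $G'\in\Sigma$ put
$$\Xi_Q(G')=\|u(G')\|_Q+\sum_{x_j\in Q}\big[Z_j(G'_j+\delta)-Z_j(G'_j-\delta)\big].$$
The bracketed terms are independent Bernoulli variables with total mean at most $C\sqrt v$, by (7). The total variance of the $u_j(G')$ in $Q$ is at most $Cv$, by (8). Bernstein's inequality yields
$$\Pr\big(\Xi_Q(G')>t\sqrt v\big)\le C\exp(-ct^2),\qquad0\le t\le\sqrt v.\tag{12}$$
If $|G-G'|\le\delta$ on $Q\cap D$, monotonicity of $Z_j$ and $p_j$ gives
$$\|u(G)\|_Q\le C\,\Xi_Q(G')+C\sqrt v.\tag{13}$$

For a suitable $C_2$, rounding the Taylor coefficients at $t_Q$ shows that $\Sigma$ contains a $\delta$-net on $Q$ with at most $n^C$ elements. By (12), (13) and a union bound, with probability at least $1-1/(2n)$,
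$$\sup_{G\in\Sigma}\max_Q\|u(G)\|_Q\le C\sqrt{v\log n}.\tag{14}$$
Together with (9) and (11), this proves the uniform bound.

For fixed $G'$, the variables $\min(\Xi_Q(G')^2/v,\,v)$ are independent over $Q$. By (12) they have a uniformly bounded exponential moment. Take a $\delta$-net on $D$ with at most $\exp(Ch^{-d})$ elements. Chernoff's bound shows that, with probability at least $1-\exp(-h^{-d})$,
$$\sum_Q\min\big(\Xi_Q(G')^2/v,\,v\big)\le Ch^{-d}$$
for all its elements $G'$.

Since $\log n\le v$, inequalities (13) and (14) now give $\sum_Q\|u(G)\|_Q^2\le Cvh^{-d}$ for every $G\in\Sigma$. By the Cauchy–Schwarz inequality, the squared $L_2$ norm of (11) is at most $Cv/m^2=Ch^{2\beta}$. Adding (9) completes the proof. ∎

**Sites drawn at random.** The array can also be laid over sites that the experimenter does not choose.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent and uniform on $D$. There are random thresholds and a linear estimator with $\mathcal R(\hat G)\le Cr_{n/\log n}$.*

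*Proof.* Put $N=\lfloor(n/(4\log n))^{1/d}\rfloor$, and use Section 2 with $N^d$ in place of $n$. Give every site in the cell $x_j-[0,1/N)^d$ the perturbed threshold $W_j$.

Some cell is empty with probability at most $n^{-3}$; in that event output zero. Otherwise retain the first site in each cell. Given the cell memberships, the retained sites are $x_j-U_j/N$, with independent uniform $U_j\in[0,1)^d$. Let $\tilde G$ be the smoother (1) of their answers, placed at the points $x_j$.

Apply (9) to the translates $G(\cdot-u/N)\in\Sigma$. It gives
$$E\tilde G(x)=\int_{[0,1]^d}G(x-u/N)\,du+O(h^\beta).$$
Each retained value of $G$ is within $C/N$ of $G_j$. By (7) and (8), the variances of the answers in a cube of side $h$ therefore sum to at most $Cm(h^\beta+1/R)$. Hence
$$\operatorname{Var}\tilde G(x)\le C(h^\beta+1/R)/m\le Ch^{2\beta}.$$

Averaging over a unit cube is an invertible operation on polynomials of degree at most $\ell$. So there are finitely many fixed $\mu_i\in\mathbb R$ and $y_i\in\mathbb R^d$ such that
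$$\sum_i\mu_i\int_{[0,1]^d}f(y_i-u)\,du=f(0)$$
for all such polynomials $f$. The estimator $\hat G(x)=\sum_i\mu_i\tilde G(x+y_i/N)$ has bias $O(h^\beta+N^{-\beta})$ and variance $O(h^{2\beta})$ on $D_0$. Finally, $N^{-\beta}\le h^\beta\le Cr_{n/\log n}$. ∎

## 4. Lower bounds for all thresholds

Fix a design, a point $x$, and a linear form $\hat g=a_0+\sum a_jZ_j$. We show that a small error forces the weights to be both small and large. Write
$$Y_j=(X_j,W_j),\qquad I=\{j:0.3\le W_j\le0.7\},\qquad \kappa=d+2 .$$
Call numbers $\rho_j\in(0,n^{-1/(d+1)}]$ *admissible* if, for all $l\ne j$,
$$\lambda_{jl}:=|Y_j-Y_l|/\rho_j\ge1,\qquad\rho_l\ge\rho_j(2\lambda_{jl})^{-\kappa}.\tag{15}$$

**Small weights.** Each answer produces a jump in $\hat g$ as the graph of $G$ is raised. Tilting the graph prevents jumps at separated points from cancelling.

**Lemma 4.** *There is a prior $\pi_1$ on $\Sigma$, not depending on the design, $x$ or $\hat g$, such that for admissible $\rho_j$,*
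$$\sum_{j\in I}a_j^2\rho_j\le C\int(\hat g-G(x))^2\,d\pi_1+Cn^{-3}.$$

*Proof.* The open balls of radii $\rho_l/2$ about the $Y_l$ are disjoint. By (15), at most $C\lambda^{(\kappa+1)(d+1)}$ indices $l$ satisfy $\lambda_{jl}\le\lambda$. Also $\lambda_{lj}\le C\lambda_{jl}^{\kappa+1}$. With $q=\kappa+(\kappa+1)^2(d+1)$, it follows that
$$\max_j\sum_{l\ne j}\lambda_{jl}^{\kappa/2-q}+\max_l\sum_{j\ne l}\lambda_{jl}^{\kappa/2-q}\le C.\tag{16}$$

Let $\Theta(z)=1/(1+\exp(-z))$. Under $\pi_1$,
$$G(t)=\Theta(z+b\cdot t).$$
Here $z$ has the Cauchy density $\chi$. The vector $b$ is independent of $z$ and has a smooth density supported in a ball about zero. Its radius is at most one, and small enough that $G\in\Sigma$.

Answers with $W_j\in\{0,1\}$ are constant and are absorbed in $a_0$. For the others put $w_j=\Theta^{-1}(W_j)$ and $\tau_j=w_j-b\cdot X_j$. Then $|w_j-w_l|\ge|W_j-W_l|$, and the error is
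$$\mathcal E(z,b)=a_0+\sum_la_l\mathbf 1\{z\ge\tau_l\}-\Theta(z+b\cdot x).$$

Choose $\Phi\in C_c^\infty(-1,1)$ such that $\varphi=\Phi^{(q)}$ satisfies $\varphi(0)=1$. Let $\delta_j=\theta\rho_j$, with $\theta\le1/5$ to be fixed. For $g=\varphi$ or $g=\varphi'$, $l\ne j$ and $|y|\le\delta_l$, we claim that
$$\Big|E_b\,g\Big(\frac{\tau_l-\tau_j+y}{\delta_j}\Big)\Big|\le C\theta^q\lambda_{jl}^{-q},\tag{17}$$
with $C$ independent of $\theta$. If $|X_l-X_j|<|Y_l-Y_j|/4$, then $|\tau_l-\tau_j|\ge|Y_l-Y_j|/2$ and the integrand vanishes. Otherwise (17) follows by integrating by parts $q$ times in $b$, in the direction $X_l-X_j$.

Use the inner product $\langle f,f'\rangle=E_b\int ff'\,dz$ and the test functions
$$f_j(z,b)=\delta_j^{-1/2}\varphi'\big((z-\tau_j)/\delta_j\big).$$
Their norms are bounded. For $l\neq j$, substitute $z=\tau_l+y$ and use (17) to get
$$|\langle f_j,f_l\rangle|\le C(\delta_l/\delta_j)^{1/2}\lambda_{jl}^{-q}\le C\lambda_{jl}^{1/2-q}.$$
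By (16) the Gram matrix has bounded operator norm, so the $f_j$ satisfy Bessel's inequality with a constant.

Each $f_j$ is supported in $|z-w_j|\le\sqrt d+1$, and $\chi$ changes by a bounded factor over such distances. Put $\chi_j=\chi(w_j)$. Apply Bessel's inequality separately to the indices with $w_j\in[i,i+1)$, restricting $\mathcal E$ to $|z-i|\le\sqrt d+2$. Multiplying by $\chi(i)$ and summing over $i\in\mathbb Z$ gives
$$\sum_j\chi_j\langle\mathcal E,f_j\rangle^2\le C\int\mathcal E^2\,d\pi_1.\tag{18}$$

On the other hand, integration in $z$ gives
$$-\langle\mathcal E,f_j\rangle=\delta_j^{1/2}\Big(a_j+\sum_{l\ne j}a_l\,E_b\,\varphi\Big(\frac{\tau_l-\tau_j}{\delta_j}\Big)\Big)+O(\delta_j^{q+3/2}).$$
The remainder comes from the smooth term $\Theta$, after $q+1$ integrations by parts.

Put $u_j=(\chi_j\delta_j)^{1/2}a_j$. After multiplication by $\chi_j^{1/2}$, the main term is the $j$th coordinate of $u+Mu$, where $M$ has zero diagonal. The entry $M_{jl}$ vanishes unless $|w_j-w_l|\le\sqrt d+1$. By (15) and (17),
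$$|M_{jl}|\le C\theta^q\lambda_{jl}^{\kappa/2-q}.$$
By (16) and Schur's test, $\|M\|\le1/2$ for a small constant $\theta$. Thus (18) implies
$$\sum_ju_j^2\le C\int\mathcal E^2\,d\pi_1+C\sum_j\rho_j^{2q+3}.$$
The last sum is at most $n^{-3}$, and $\chi_j\ge c$ for $j\in I$. ∎

**Large weights.** Let $\zeta$ have a smooth even density supported in the unit ball of $\mathbb R^d$, and put $\Lambda(t)=E\cos(2\pi\zeta\cdot t)$. This is a Schwartz function.

**Lemma 5.** *For each $0<h\le1$ there is a prior $\pi_2$ on $\Sigma$, not depending on the design, $x$ or $\hat g$, such that*
$$\int(\hat g-G(x))^2\,d\pi_2\ge ch^{2\beta}\qquad\text{or}\qquad\sum_{j\in I}|a_j|\,\big|\Lambda((X_j-x)/h)\big|\ge\frac1{20}.$$

*Proof.* Take
$$G(t)=z+\epsilon\cos\vartheta_t,\qquad\vartheta_t=2\pi\zeta\cdot t/h+\vartheta,\qquad\epsilon=c_0h^\beta .$$
Here $z$ is uniform on $[0.4,0.6]$, $\vartheta$ is uniform on $[0,2\pi]$, and $z,\vartheta,\zeta$ are independent. For a small $c_0\le0.1$ we have $G\in\Sigma$.

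Clearly $E[G(x)\cos\vartheta_x]=\epsilon/2$. Modulo $2\pi$, the phase $\vartheta_{X_j}$ is uniform and independent of $\zeta$. The addition formula for the cosine therefore gives
$$E[Z_j\cos\vartheta_x]=\sigma_j\,\Lambda((X_j-x)/h),\qquad\sigma_j=E\big[\mathbf 1\{z\ge W_j-\epsilon\cos\vartheta\}\cos\vartheta\big].$$
The density of $z$ is at most 5, so $|\sigma_j|\le5\epsilon$. Also $\sigma_j=0$ for $j\notin I$.

If the mean square error is below $\epsilon^2/16$, then $|E[\hat g\cos\vartheta_x]|\ge\epsilon/4$. This is the second alternative. ∎

**Theorem 3.** *Assume G1)–G3).*

a) *For every design and every estimator, $\mathcal R(\hat G)\ge cn^{-\beta/(\beta+d)}$.*

b) *Let the sites form a regular grid, or be independent and uniform on $D$. For all thresholds and every linear estimator, $\mathcal R(\hat G)\ge cr_n$.*

c) *Let the design be $\gamma$-dispersed, or consist of independent uniform points of $D\times[0,1]$. For every linear estimator,*
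$$\mathcal R(\hat G)\ge c\,n^{-\frac{(d+2)\beta}{(d+1)(2\beta+d)}}.$$

*Proof.* a) We recall the classical argument [10]. Let $B=\lceil n^{1/(\beta+d)}\rceil$, and divide $D_0$ into $B^d$ equal cubes. Each carries a rescaled copy $\phi_a$ of a fixed smooth bump with values in $[0,1]$. Take
$$G=z+\epsilon\sum_a\beta_a\phi_a,\qquad \epsilon=c_0B^{-\beta},$$
with independent fair bits $\beta_a\in\{0,1\}$, an independent $z$ uniform on $[0.4,0.6]$, and a small $c_0\le0.1$.

The answers can depend on $\beta_a$ only if cube $a$ contains a site with $z<W_i\le z+\epsilon$. The expected number of such cubes is at most $5\epsilon n\le B^d/2$. Every other cube contributes at least $c\epsilon^2B^{-d}$ to the Bayes mean square error. This proves a).

For b) and c), suppose that the design has admissible radii with
$$E\sum_j1/\rho_j\le\Gamma,\qquad1\le\Gamma\le Cn^2.$$
Condition on the design and put
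$$S(x)=\sum_j\Lambda((X_j-x)/h)^2/\rho_j .$$
Lemmas 4 and 5 and the Cauchy–Schwarz inequality show that the Bayes mean square error at $x$, under $(\pi_1+\pi_2)/2$, is at least
$$c\min\{h^{2\beta},1/S(x)\}-Cn^{-3}.$$
Now $E\int S(x)\,dx\le Ch^d\Gamma$. Hence $S(x)\le Ch^d\Gamma$ with probability at least $1/2$, over the design and a uniform $x\in D_0$. Taking $h=\Gamma^{-1/(2\beta+d)}$ yields
$$\mathcal R(\hat G)\ge c\,\Gamma^{-\beta/(2\beta+d)}.\tag{19}$$

For the grid, $\rho_j=n^{-1/d}$ is admissible whatever the thresholds, and $\Gamma=n^{1+1/d}$. For a dispersed design, take $\rho_j=\gamma n^{-1/(d+1)}$, so that $\Gamma=n^{1+1/(d+1)}/\gamma$.

It remains to treat the random cases. For $d=1$, claim b) already follows from a). Otherwise let $T_j=X_j$ and $k=d$ in b), and let $T_j=Y_j$ and $k=d+1$ in c). Then the $T_j$ are independent and uniform in $[0,1]^k$, with $2\le k<\kappa$. Put
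$$s=n^{-1/k},\qquad s_l=\min\big(s,\ \min_{i\ne l}|T_i-T_l|\big),\qquad\rho_j=\min_l\ s_l\,(1+|T_j-T_l|/s)^\kappa .$$
We have $\rho_j\le s_j$. The triangle inequality gives $\rho_j\le\rho_l(1+|T_j-T_l|/s)^\kappa$. Since $|T_j-T_l|\le|Y_j-Y_l|$, these radii are admissible. Moreover,
$$\sum_j\frac1{\rho_j}\le\sum_l\Big(\frac1s+\sum_{i\ne l}\frac{\mathbf 1\{|T_i-T_l|\le s\}}{|T_i-T_l|}\Big)\Big(1+\sum_{j\ne l}(1+|T_j-T_l|/s)^{-\kappa}\Big).$$

Given $T_l$, the first factor has mean at most $C/s$, since $k\ge2$. The second has mean at most $C$, since $\kappa>k$. In their product, terms with $i\ne j$ factorize by independence. In terms with $i=j$, the second summand is at most one. Thus $\Gamma=Cn^{1+1/k}$ is valid, and (19) together with a) completes the proof. ∎

**Remark 1.** Dispersed arrays exist on the grid for small $\gamma$. Assign the thresholds one at a time. At each site, the earlier sites within distance $\gamma n^{-1/(d+1)}$ forbid a set of thresholds of length at most $C\gamma^{d+1}<1$.

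**Remark 2.** The restriction on the sites in b) matters. Suppose sites may be repeated. Place about $nh^d$ equally spaced thresholds at each node of a grid of mesh about $h/3$. The averaged answers give $G$ at the nodes to within $O(1/(nh^d))$. Kernel smoothing then attains $n^{-\beta/(\beta+d)}$ for every $\beta$.

## 5. The rates compared

**EXAMPLE 1.** The table lists exponents $a$ in the error rate $n^{-a}$. The column for independent uniform thresholds is the usual bias–variance rate $\beta/(2\beta+d)$ of (1). The column for optimal thresholds is exact, by Theorems 1 and 3. The other two columns are the limits given by Theorem 3.

| $d$ | $\beta$ | Uniform thresholds, smoother (1) | Dispersed design, any linear estimator | Optimal thresholds on a grid, smoother (1) | Any design and estimator |
|---|---|---|---|---|---|
| 1 | 2 | 2/5 | ≤ 3/5 | **2/3** | ≤ 2/3 |
| 2 | 2 | 1/3 | ≤ 4/9 | **1/2** | ≤ 1/2 |
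| 2 | 4 | 2/5 | ≤ 8/15 | **3/5** | ≤ 2/3 |
| 3 | 2 | 2/7 | ≤ 5/14 | **8/21** | ≤ 2/5 |

In the first row, which has the dimension and smoothness of [15], a change of design alone raises the exponent of the kernel smoother from $2/5$ to the best possible value $2/3$. The second row, twice differentiable images, lies exactly at the transition. Beyond it, the spacing of the sites limits every linear smoother, whatever the thresholds.

These results concern orders of magnitude at interior points. The optimal array depends on $n$, $\beta$ and $L$, and no claim is made about its visual quality at other viewing scales. Whether the logarithm in Theorem 2 can be removed is left open.

## REFERENCES

[1] ALEXANDER, R.: *Geometric methods in the study of irregularities of distribution*, Combinatorica **10** (1990), 115–136.

[2] BAYER, B. E.: *An optimum method for two-level rendition of continuous-tone pictures*, in: Proc. IEEE Int. Conf. on Communications, Vol. 1, 1973.

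[3] BECK, J.—CHEN, W. W. L.: *Irregularities of Distribution*, Cambridge University Press, 1987.

[4] BLACK, H. S.: *Modulation Theory*, Van Nostrand, New York, 1953.

[5] CVETKOVIĆ, Z.—DAUBECHIES, I.—LOGAN, B. F.: *Single-bit oversampled A/D conversion with exponential accuracy in the bit rate*, IEEE Trans. Inform. Theory **53** (2007), 3979–3989.

[6] DAUBECHIES, I.—DEVORE, R.: *Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order*, Ann. of Math. **158** (2003), 679–710.

[7] GÜNTÜRK, C. S.: *Approximating a bandlimited function using very coarsely quantized data: improved error estimates in sigma-delta modulation*, J. Amer. Math. Soc. **17** (2004), 229–242.

[8] INGHAM, A. E.: *Some trigonometrical inequalities with applications to the theory of series*, Math. Z. **41** (1936), 367–379.

[9] KOLMOGOROV, A. N.—TIKHOMIROV, V. M.: *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk **14** (1959), no. 2, 3–86.

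[10] KOROSTELEV, A. P.—TSYBAKOV, A. B.: *Minimax Theory of Image Reconstruction*, Springer, New York, 1993.

[11] KRAHMER, F.—LUPOLI, A.: *Towards digital halftoning on closed manifolds: an error diffusion scheme for the 2D torus based on sigma-delta quantization along the rank-one lattice*, arXiv:2609.17276 (2026).

[12] MASRY, E.: *The reconstruction of analog signals from the sign of their noisy samples*, IEEE Trans. Inform. Theory **27** (1981), 735–745.

[13] MONTGOMERY, H. L.—VAUGHAN, R. C.: *Hilbert's inequality*, J. London Math. Soc. (2) **8** (1974), 73–82.

[14] PINELIS, I.: *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. **22** (1994), 1679–1706.

[15] RAFAJŁOWICZ, E.: *Nonparametric function recovery from qualitative data by kernel smoothing*, Tatra Mt. Math. Publ. **17** (1999), 197–207.

[16] ULICHNEY, R. A.: *Dithering with blue noise*, Proc. IEEE **76** (1988), 56–79.

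[17] WANG, Y.—ISHWAR, P.: *Distributed field estimation with randomly deployed, noisy, binary sensors*, IEEE Trans. Signal Process. **57** (2009), 1177–1189.
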